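# A short proof that the planar 2-facility median problem with block norms is solvable in cubic time up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the median problem for two interacting facilities in the plane. Each facility serves $M$ demand points with nonnegative weights, and distances are measured by a block norm with $R$ extreme points. Maier (2015) showed that all optimal solutions and a corresponding flow can be computed in $\mathcal O(M^3R^2(\log M+R\log R))$ arithmetic operations. We give a short, self-contained proof using a different algorithm. Either the problem splits into two independent single facility problems, or some optimal pair lies on a line parallel to a fundamental direction. Enumeration settles the first case and binary search the second. The algorithm takes $\mathcal O(M^2R^3(M+\log R))$ operations and needs no general position assumption.

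**Keywords:** multifacility location, median objective, block norm, binary search

## 1 Introduction

Two facilities are to be placed in the plane so as to minimize a weighted sum of their distances to given demand points and to each other. The same model describes one moving facility observed at two time-steps, which is how it arises in Maier and Hamacher (2015). For block norms, they solve it by enumerating a finite dominating set. Maier et al. (2018) construct such sets when the interactions between several facilities form a tree.

The main result of Maier (2015, Theorem 4.15) is that the whole optimal set and a flow certifying it can be found in $\mathcal O(M^3R^2(\log M+R\log R))$ time. Here $M$ is the number of demand points per facility and $R$ is the number of extreme points of the unit ball. The proof develops a dual polygon grid for each facility, walks through both grids simultaneously, and bounds how often the walk returns to the same object.

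A second route is linear programming (Ward and Wendell (1985)). The objective is a sum of maxima of affine functions in four variables, so the method of Zemel (1984) finds an optimal solution in $\mathcal O(MR)$ time. This is faster than both Maier's algorithm and ours, but it rests on the recursive multidimensional search of Megiddo (1984).

The purpose of this report is a simpler proof. We obtain Maier's output, for the same inputs and within her time bound, by comparing $2R$ candidate solutions. Half of them are found by scanning a list and the others by an ordinary binary search. The argument needs no dual grid, pivoting rule or multidimensional search, and it uses no result of Maier (2015).

Several ingredients are classical. The optimality conditions are those of Lefebvre et al. (1990), and describing the optimal set by a flow follows them and Maier. The use of intersection points for a single facility goes back to Thisse et al. (1984) and Durier and Michelot (1985). Minimizing a convex function by searching over the critical values of a line arrangement is a standard device, see for instance Megiddo and Tamir (1983). Our contribution is the case distinction that makes these tools sufficient. Maier's hybrid algorithm asks whether the two facilities coincide. We ask whether they lie on a common line in a fundamental direction.

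Section 2 fixes the notation and recalls the optimality conditions. Section 3 treats the two cases. Section 4 gives the algorithm and its analysis, and Section 5 concludes.

## 2 Problem definition

Let $B\subset\mathbb R^2$ be a convex polygon with $B=-B$ and $0\in int(B)$. Let $b_1,\dots,b_R$ be its extreme points in cyclic order, with $b_{R+1}:=b_1$, and put $\mathcal R:=\{1,\dots,R\}$. The polar polygon $B^\circ$ has extreme points $b_1^\circ,\dots,b_R^\circ$, and the *block norm* with unit ball $B$ is
$$\gamma(z)=\max_{r\in\mathcal R}\,\langle b_r^\circ,z\rangle .$$

For $t\in\{1,2\}$ and $m\in\mathcal M:=\{1,\dots,M\}$ we are given demand points $d_{tm}\in\mathbb R^2$ and weights $w_{tm}\ge0$. We are also given a weight $v>0$. The problem is to minimize, over $X=(x_1,x_2)\in\mathbb R^2\times\mathbb R^2$,
$$F(X):=f_1(x_1)+f_2(x_2)+v\gamma(x_1-x_2),\qquad f_t(x):=\sum_{m\in\mathcal M}w_{tm}\gamma(x-d_{tm}).\tag{1}$$
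The function $F$ is nonnegative and is a maximum of finitely many affine functions. Hence it is convex and its set of minimizers $\mathcal X^*$ is nonempty.

As in Maier (2015), the ordered extreme points of $B$ and $B^\circ$ are part of the input, and time means the number of arithmetic operations and comparisons. We write $N:=MR$. One evaluation of $f_t$ or $F$ takes $\mathcal O(N)$ time.

**Definition 2.1.** For $p\in B^\circ$ and $z\in\mathbb R^2$, the *normal cone* at $p$ and the *face* of $B^\circ$ in direction $z$ are
$$K(p):=\{z\in\mathbb R^2\mid\langle p,z\rangle=\gamma(z)\},\qquad A(z):=\{p\in B^\circ\mid\langle p,z\rangle=\gamma(z)\}.$$

Thus $z\in K(p)$ if and only if $p\in A(z)$. We number the $b_r^\circ$ so that $K(b_r^\circ)$ is the cone spanned by $b_r$ and $b_{r+1}$.

**Definition 2.2.** A *flow* $P$ consists of points $p_{tm}\in B^\circ$ and $\tilde p\in B^\circ$ with
$$\sum_{m\in\mathcal M}w_{1m}p_{1m}+v\tilde p=0,\qquad\sum_{m\in\mathcal M}w_{2m}p_{2m}-v\tilde p=0.\tag{2}$$
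It defines the sets
$$G_t:=\bigcap_{m:\,w_{tm}>0}\big(d_{tm}+K(p_{tm})\big),\qquad\mathcal X(P):=\{X\in G_1\times G_2\mid x_1-x_2\in K(\tilde p)\},\tag{3}$$
where an intersection over no indices is $\mathbb R^2$.

**Theorem 2.3** (Lefebvre et al. (1990))**.**

(i) *For every $X\in\mathcal X^*$ there is a flow with $\tilde p\in A(x_1-x_2)$ and $p_{tm}\in A(x_t-d_{tm})$ for all $t,m$.*

(ii) *If $P$ is a flow and $\mathcal X(P)\neq\emptyset$, then $\mathcal X(P)=\mathcal X^*$.*

*Proof.* (i) The subdifferential of $\gamma$ at $z$ is $A(z)$. By the sum and chain rules for finite convex functions (Rockafellar (1970), Theorems 23.8 and 23.9), $\partial F(X)$ consists of the pairs of left-hand sides of (2), with $\tilde p$ and $p_{tm}$ ranging over the stated faces. Optimality means $0\in\partial F(X)$.

(ii) By (2), every $X$ satisfies
$$\begin{aligned}F(X)+\sum_{t,m}w_{tm}\langle p_{tm},d_{tm}\rangle={}&\sum_{t,m}w_{tm}\big[\gamma(x_t-d_{tm})-\langle p_{tm},x_t-d_{tm}\rangle\big]\\&+v\big[\gamma(x_1-x_2)-\langle\tilde p,x_1-x_2\rangle\big].\end{aligned}$$
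The right-hand side is nonnegative and vanishes exactly on $\mathcal X(P)$. □

## 3 Geometric properties of optimal pairs

We use the basic fact of linear programming in the following form.

> **(V)** Let finitely many lines, not all parallel, cut a plane into closed cells. A function that is bounded below and affine on each cell attains its minimum at a point where two of the lines cross.

Indeed, each cell is a polyhedron containing no line, so the minimum over it is attained at a vertex.

**Definition 3.1.** The *construction lines* are the distinct lines of the form $d_{tm}+\mathbb Rb_r$, for both values of $t$ together. The set of points where two of them cross is $\mathcal I$. A pair $(x_1,x_2)$ is *aligned* if $x_1-x_2\in\mathbb Rb_r$ for some $r\in\mathcal R$. This includes the case $x_1=x_2$.

There are at most $N$ construction lines, not all parallel, and $1\le|\mathcal I|\le N^2$. For each demand point $d_{tm}$, every cell of these lines lies in one of the cones $d_{tm}+K(b_r^\circ)$. Hence $f_1$ and $f_2$ are affine on every cell.

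### The non-aligned case

For $r\in\mathcal R$ define
$$g_1^r(x):=f_1(x)+v\langle b_r^\circ,x\rangle,\qquad g_2^r(x):=f_2(x)-v\langle b_r^\circ,x\rangle .$$
Let $y_t^r$ be any minimizer of $g_t^r$ over the finite set $\mathcal I$, and put $Y^r:=(y_1^r,y_2^r)$.

**Lemma 3.2.** *If no optimal solution is aligned, then one of $Y^1,\dots,Y^R$ is optimal.*

*Proof.* Take $X\in\mathcal X^*$. As $X$ is not aligned, $x_1-x_2\in int(K(b_r^\circ))$ for some $r$. So $X$ is an interior point of the closed set
$$U:=\{(z_1,z_2)\mid z_1-z_2\in K(b_r^\circ)\},$$
whose boundary consists of aligned pairs. On $U$, the objective $F$ equals the convex function $H(z_1,z_2):=g_1^r(z_1)+g_2^r(z_2)$. Thus $X$ is a local, and hence a global, minimizer of $H$.

In particular, $g_1^r$ and $g_2^r$ are bounded below. By (V), $Y^r$ is also a global minimizer of $H$. So $H$ is constant on the segment from $X$ to $Y^r$, and every point of this segment that lies in $U$ is optimal for $F$. By hypothesis the segment cannot meet $bd(U)$. It therefore stays in $U$, and $Y^r$ is optimal. □

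### The aligned case

Fix $r\in\mathcal R$ and a vector $a\ne0$ orthogonal to $b_r$. The lines parallel to $b_r$ are $\ell(u):=\{x\mid\langle a,x\rangle=u\}$ for $u\in\mathbb R$. Define
$$\varphi_r(u):=\inf\{F(x_1,x_2)\mid x_1,x_2\in\ell(u)\}.$$
Number the construction lines not parallel to $b_r$, and let $c_i(u)$ be the point where the $i$-th of them meets $\ell(u)$. This point is an affine function of $u$. Finally, let $u_1<\dots<u_J$ be the distinct values of $\langle a,x\rangle$ for $x\in\mathcal I$.

**Lemma 3.3.**

(i) *For every $u$, we have $\varphi_r(u)=\min_{i,j}F(c_i(u),c_j(u))$.*

(ii) *The function $\varphi_r$ is convex and attains its minimum at one of $u_1,\dots,u_J$.*

*Proof.* (i) Choose $e\in\ell(u)$ and write $c_i(u)=e+s_ib_r$. The nonnegative function
$$(s,s')\mapsto F(e+sb_r,e+s'b_r)=f_1(e+sb_r)+f_2(e+s'b_r)+v|s-s'|\tag{4}$$
is affine on the cells cut out by the lines $s=s_i$, $s'=s_j$ and $s=s'$. Every crossing of these lines has the form $(s_i,s_j)$, so (V) gives the claim.

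(ii) A convex combination of a pair on $\ell(u)$ and a pair on $\ell(u')$, with coefficients $\lambda$ and $1-\lambda$, is a pair on $\ell(\lambda u+(1-\lambda)u')$. Convexity of $\varphi_r$ thus follows from that of $F$.

Let $T$ be one of the $J+1$ closed intervals into which $u_1,\dots,u_J$ divide $\mathbb R$. For $u\in int(T)$ the line $\ell(u)$ avoids $\mathcal I$. This has two consequences.

- The point $c_i(u)$ moves along its construction line without meeting another one. It stays in one cell, so $f_t(c_i(u))$ is affine on $T$.
- For $i\ne j$ we have $c_i(u)-c_j(u)=\sigma(u)b_r$, where $\sigma$ is affine and has no zero in $int(T)$. So $\gamma(c_i(u)-c_j(u))=|\sigma(u)|$ is affine on $T$. For $i=j$ this distance is zero.

Each function $u\mapsto F(c_i(u),c_j(u))$ is therefore affine and nonnegative on $T$, and attains its minimum over $T$ at a finite endpoint. By (i), so does $\varphi_r$. □

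## 4 A search method for the 2-facility location problem

### 4.1 From one optimal solution to all of them

By Theorem 2.3, one optimal solution leads to a flow, and this flow describes $\mathcal X^*$. The flow can be found one vector at a time.

**Lemma 4.1.** *Given $X\in\mathcal X^*$, a flow $P$ with $\mathcal X(P)=\mathcal X^*$ and the polyhedra $G_1,G_2,K(\tilde p)$ in (3) can be computed in $\mathcal O(MR^3+N^2)$ time.*

*Proof.* Put $A_{tm}:=A(x_t-d_{tm})$ and form the Minkowski sums
$$S_{t0}:=\{0\},\qquad S_{tm}:=S_{t,m-1}+w_{tm}A_{tm}.$$
By Theorem 2.3(i) we can choose
$$q\in vA(x_1-x_2)\cap(-S_{1M})\cap S_{2M}.$$
Set $\tilde p:=q/v$, $z_{1M}:=-q$ and $z_{2M}:=q$. For $m=M,\dots,1$ choose
$$z_{t,m-1}\in S_{t,m-1}\cap(z_{tm}-w_{tm}A_{tm}),$$
which is possible because $z_{tm}\in S_{tm}$. Let $p_{tm}:=(z_{tm}-z_{t,m-1})/w_{tm}\in A_{tm}$. If $w_{tm}=0$, take any $p_{tm}\in A_{tm}$ instead. Since $z_{t0}=0$, telescoping gives (2). Moreover $X\in\mathcal X(P)$, so $\mathcal X(P)=\mathcal X^*$ by Theorem 2.3(ii).

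For the running time, brute force suffices. Each face is found by comparing $R$ dot products. All the sets above are convex polygons, possibly segments or points. Their edges are parallel to edges of $B^\circ$, so each has $\mathcal O(R)$ vertices and is described by $\mathcal O(R)$ half-planes. Each Minkowski sum is the convex hull of $\mathcal O(R^2)$ sums of vertices. A point in each intersection is found by testing all crossings of two bounding lines against all the half-planes. Both operations take $\mathcal O(R^3)$ time, and there are $\mathcal O(M)$ of them.

Finally, $K(p)=\{z\mid\langle b_r^\circ-p,z\rangle\le0\text{ for all }r\in\mathcal R\}$. So each of $G_1,G_2,K(\tilde p)$ is an intersection of at most $N$ half-planes. Cutting each bounding line with all these half-planes gives the vertices and edges in $\mathcal O(N^2)$ time. □

### 4.2 The Algorithm

**Algorithm 4.1**

*Input:* an instance of (1).
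*Output:* the optimal set $\mathcal X^*$ and a corresponding flow $P$.

1. List $\mathcal I$ and evaluate $f_1$ and $f_2$ at all its points.
2. For each $r\in\mathcal R$, find $Y^r$ by scanning this list.
3. For each $r\in\mathcal R$, minimize $\varphi_r$ over $u_1,\dots,u_J$ by binary search, evaluating it by Lemma 3.3(i). Let $Z^r$ be a pair that attains the minimum.
4. Let $X$ be a pair with the smallest value of $F$ among $Y^1,\dots,Y^R,Z^1,\dots,Z^R$.
5. Apply Lemma 4.1 to $X$, and return $P$ and $\mathcal X(P)$.

**Theorem 4.2.** *For every planar block norm with $R$ extreme points, all demand points, and all weights $w_{tm}\ge0$ and $v>0$, Algorithm 4.1 returns a flow and the whole optimal set of (1) in the form (3). It takes*
$$\mathcal O\big(M^2R^3(M+\log R)\big)$$
*time, which is in particular $\mathcal O(M^3R^2(\log M+R\log R))$.*

*Proof.*

**Correctness.** Since $\varphi_r$ is convex, once a difference $\varphi_r(u_{k+1})-\varphi_r(u_k)$ is nonnegative, all later ones are too. Binary search finds the first such index $k$, or $k=J$ if there is none. By Lemma 3.3(ii), this $u_k$ minimizes $\varphi_r$ over $\mathbb R$. Hence $Z^r$ is a best pair with $x_1-x_2\in\mathbb Rb_r$.

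If some optimal solution is aligned, then some $Z^r$ is optimal. Otherwise some $Y^r$ is optimal by Lemma 3.2. So Step 4 finds an optimal solution, and Step 5 is correct by Lemma 4.1.

**Complexity.** Step 1 takes $\mathcal O(N^3)$ time, Step 2 takes $\mathcal O(RN^2)$, and Step 4 takes $\mathcal O(RN)$.

One evaluation of $\varphi_r$ takes $\mathcal O(N^2)$ time: evaluate $f_1$ and $f_2$ at the at most $N$ points $c_i(u)$, and then evaluate each pair in constant time by (4). For each $r$, Step 3 sorts at most $N^2$ numbers and makes $\mathcal O(\log N)$ evaluations. It therefore takes $\mathcal O(RN^2\log N)$ time in total.

Adding Step 5 gives
$$\mathcal O(N^3+RN^2\log N+MR^3)=\mathcal O\big(M^2R^3(M+\log R)\big).\qquad\square$$

**Remark 4.3.** Only Step 1 contributes the term $N^3$, and it is easily sped up. Along one construction line, each of the $2M$ summands of $f_1$ and $f_2$ has at most $R$ affine pieces. They can be found with $\mathcal O(R)$ evaluations of $\gamma$, so in $\mathcal O(R^2)$ time per summand. Sort the $\mathcal O(N)$ breakpoints and pass through them in order, updating the slopes and intercepts of $f_1$ and $f_2$. This gives their values at all points of $\mathcal I$ on the line in $\mathcal O(RN+N\log N)$ time. The whole algorithm then takes $\mathcal O(M^2R^3\log(MR))$ time.

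## 5 Conclusion and Future Research

Maier's complexity bound for the 2-facility median problem with block norms follows from two observations. Away from aligned pairs the interaction term is locally linear, so the facilities can be placed independently. Among pairs aligned in a given direction, the best value is a convex function of one parameter, with a minimizer in an explicit list. Ties, concurrent construction lines, zero weights and coinciding facilities need no separate treatment in the search.

The proof uses the fact that there is only one interaction term. With three or more time-steps, consecutive positions can be aligned in different directions, and we leave open whether an equally short argument gives a comparable bound there.
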